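# Nearly parametric rates in the Gaussian errors-in-variables model for almost every rough regression function and design classes of small entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian errors in both variables, the known rates for a regression parameter deteriorate as the regression function gets rougher, and they are logarithmic at finite smoothness. We show that roughness can remove this difficulty. The regression family is built from a known function $\zeta$, typical for a law such as Wiener measure or in the sense of prevalence in a Sobolev space. The unknown design density lies in a class with local entropy $O(\log^\kappa(1/\epsilon))$, $1\le\kappa<3$, whose members are Gevrey on an interval and bounded below on a subinterval. Under identifiability conditions, for almost every $\zeta$, a minimum distance estimator recovers the parameter, both error variances and, locally on that interval, the design density at the rate $n^{-1/2}\exp\{(\log n)^{\kappa/3+o(1)}\}$. For estimating the density, the threshold 3 cannot be raised. For a class of analytic densities on $[0,1]$, and families in which $\zeta$ is not shifted or dilated horizontally, the minimax rate for the parameter is $n^{-1/2}\exp\{(\log n)^{1/2+o(1)}\}$ for almost every $\zeta$. Over the same class, some entire regression functions allow no polynomial rate.

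*Key words and phrases.* Errors-in-variables model, semi-parametric estimation, deconvolution, metric entropy, prevalence.

## 1. Introduction

The data are $n$ independent pairs $(Z_i,Y_i)$ generated by
$$Y_i=f_\beta(X_i)+\xi_i,\qquad Z_i=X_i+\varepsilon_i .$$
The real variables $X_i$ are hidden and have an unknown density $g$. The errors $\varepsilon_i$ and $\xi_i$ are centered Gaussian variables with variances $\tau^2$ and $\sigma^2$, independent of each other and of $X_i$. The function $f_\beta$ is known except for $\beta$, which ranges over a compact subset of $\mathbb R^m$ with nonempty interior. The pair $(\tau^2,\sigma^2)$ ranges over a compact subset of $(0,\infty)^2$, possibly a single point. We write $\theta=(\beta,\tau^2,\sigma^2)$ and call the parameter set $\Theta$. We ask how fast $\beta$ can be estimated, and which feature of $f_\beta$ decides the answer.

The linear model is well understood, from identification [15] to efficient estimation [1, 22]. In nonlinear models, Hsiao [11] obtained the rate $n^{-1/2}$ when $g$ belongs to a parametric family.

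Taupin [19] constructed a consistent estimator with $g$ unrestricted and $\tau$ known. Her rate is $n^{-1/2}$ for polynomials and exponentials, $\exp\{-\gamma\sqrt{\log n}\}$ for functions analytic in a strip, and a power of $1/\log n$ for Sobolev functions. Butucea and Taupin [2] used weights to enlarge the set of models with rate $n^{-1/2}$, and asked whether this rate can always be reached. In both papers, smoother regression functions receive better bounds.

Tsiatis and Ma [20] derived estimating equations from the efficient score; their method needs positive efficient information. Schennach and Hu [17] studied identification when the error laws are unknown. For a related regression coefficient, with the latent law unrestricted, Chen, Gu and Kwon [6] proved that a nonanalytic transformation of the latent variable rules out polynomial rates.

One might hope to compensate for a rough $f_\beta$ by assuming that $g$ is regular. Deconvolution offers little here. The optimal rate for recovering $g$ from the $Z_i$ is logarithmic at finite smoothness [5, 9]. If the Fourier transform of $g$ decays like $\exp\{-\rho|t|^r\}$ with $r<2$, it is still slower than every power of $n$ [3]. See [7] for the corresponding regression rates.

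We prove that the pairs $(Z_i,Y_i)$ carry far more information than this when the regression function has a typical rough component. Suppose that the class of design densities has entropy exponent $\kappa<3$ and is regular on one interval. For almost every such component, $\theta$ and the values of $g$ inside that interval can be estimated at the rate $n^{-1/2+o(1)}$. This covers the Fourier classes above for all $r>2/3$, whereas deconvolution needs $r>2$ for such a rate. It also covers piecewise analytic densities with unknown jumps. We know of no earlier polynomial rate for such regression functions over these classes.

Lower bounds complete the picture. For analytic densities on an interval we identify the minimax rate for $\beta$, including the exponent in its subpolynomial factor. In particular, $n^{-1/2}$ is not attainable. Over that same class, every entire regression function prevents polynomial estimation of $g$, and some prevent polynomial estimation of $\beta$. Thus the ordering by smoothness can be reversed.

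The upper bounds have three limitations. Unlike those of [19], they restrict $g$. They hold outside a null set of functions, which we cannot describe, so they certify no particular closed formula. Finally, we make no claim about computation.

The mechanism is the following. There are about $d^2$ mixed moments of $(X,f_\beta(X))$ of order at most $d$. Each can be estimated with an error $n^{-1/2}\exp\{d^{1+o(1)}\}$. On an analytic curve these moments are nearly redundant. On a typical rough curve they behave like independent measurements, and together they can separate about $e^{d^3}$ hypotheses.

Several ingredients are borrowed. The estimator follows Wolfowitz [23], and polynomials are corrected for Gaussian noise as in Stefanski [18]. We combine a net with a small-ball bound as in the embedding theorems of Sauer, Yorke and Casdagli [16] and Hunt and Kaloshin [12]. In those theorems the whole measurement map can be perturbed. Here the Gaussian kernel is fixed and only the curve varies, so we must show that one curve produces $d^2$ independent perturbations. That a smooth curve can behave like a two-dimensional set for polynomials is known in pluripotential theory [8]. The lower bounds use score-operator duality [21], moment matching [4] and the entropy of Gaussian mixtures [10].

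Section 2 gives the assumptions and the estimator, and Section 3 states its properties. Section 4 treats examples. Section 5 shows what goes wrong without the hypotheses. The proofs are in Section 6, with three auxiliary lemmas in the Appendix.

## 2. Construction of the estimator

**Notation.** We denote by $P_{\theta,g}$ the law of $(Z,Y)$, by $F_{\theta,g}$ its distribution function, and by $F_n$ the empirical distribution function. The Fourier transform of $g$ is $g^\star$, and $\phi$ is the standard Gaussian density. The letters $C$ and $c$ denote positive constants that may change from line to line. A *cell of level $j$* is an interval $[k2^{-j},(k+1)2^{-j}]$ with $k\in\mathbb Z$.

### 2.1. The regression functions

We consider families of the form
$$f_\beta(x)=\mu_\beta(x)+c_\beta\,\zeta(a_\beta+b_\beta x).\tag{2.1}$$
The function $\zeta$ is fixed and known to the statistician. A probability measure $\Pi$ on continuous functions serves only to give a meaning to "almost every $\zeta$."

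**Assumptions.**

**(A1)** The functions $a_\beta,b_\beta,c_\beta$ and $\mu_\beta(x)$ are $C^\infty$ for $x\in\mathbb R$ and $\beta$ in a neighborhood of its range, with $b_\beta>0$ and $c_\beta\ne0$. The function $\mu_\beta(x)$ and its first derivatives in $(\beta,x)$ are bounded by $C(1+|x|)^C$.

**(A2)** There is $\alpha\in(0,1]$ such that, for $\Pi$-almost every $\zeta$, the norm
$$\sup_{|t|\le T}|\zeta(t)|+\sup_{|t|,|t'|\le T}\frac{|\zeta(t)-\zeta(t')|}{|t-t'|^\alpha}$$
is finite and grows at most polynomially with $T$.

**(A3)** There are $s>0$ and a continuous function $\psi\ge0$, vanishing outside $(0,1)$ and positive at $1/2$, with the following property. For each $j\ge0$, $\Pi$ is the law of
$$\zeta_j(t)+\sum_{k\in\mathbb Z}\eta_{jk}\,\psi(2^jt-k),$$
where the random function $\zeta_j$ and the variables $\eta_{jk}$, $k\in\mathbb Z$, are independent, and $\eta_{jk}$ has a density bounded by $C(2^j+|k|)^s$.

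**Remark 2.1.** Assumption (A3) is the roughness condition. Take an integer $k>s$. In a given interval, the $k$th difference of $\zeta$ at consecutive midpoints of cells of level $j$ has a density bounded by $C2^{js}$. With probability one these differences are therefore not $O(2^{-jk})$. Hence almost every $\zeta$ fails to be $C^k$ on every interval.

### 2.2. The design densities

The density $g$ belongs to a class $\mathcal G$.

**Assumptions.**

**(A4)** There is $\kappa\in[1,3)$ such that, for every $\lambda\ge1$ and every interval $W$ of length $\sqrt\lambda$, the class $\mathcal G$ is covered by $\exp\{C\lambda^\kappa\}$ balls of radius $e^{-\lambda}$ in $L_1(W)$.

**(A5)** There are an open interval $I$ and a compact interval $I_0\subset I$ of positive length such that every $g\in\mathcal G$ satisfies $g\ge c$ on $I_0$, and $|g^{(k)}|\le C^{k+1}(k!)^C$ on $I$ for all $k\ge0$.

The interval $I$ may be arbitrarily short, and no smoothness is required outside it. We put
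$$I(\lambda)=\{x:\ |x|\le\lambda,\ [x-1/\lambda,\,x+1/\lambda]\subset I\}.$$

The last assumption is identifiability. We write $\partial_e$ for the derivative with respect to $\beta$ in the direction $e$.

**(A6)** If $f_\beta=f_{\beta'}$ on $I_0$, then $\beta=\beta'$. If $e\ne0$ and $\partial_ea_\beta=\partial_eb_\beta=0$, then $\partial_e\mu_\beta(x)+(\partial_ec_\beta)\zeta(a_\beta+b_\beta x)$ does not vanish identically on $I_0$.

### 2.3. The estimator

Let $(\widehat\theta,\widehat g)\in\Theta\times\mathcal G$ satisfy
$$\|F_{\widehat\theta,\widehat g}-F_n\|_\infty\le\inf_{\Theta\times\mathcal G}\|F_{\theta,g}-F_n\|_\infty+1/n.\tag{2.2}$$
The family $\{F_{\theta,g}\}$ is separable, so a measurable choice exists. No bandwidth has to be selected.

## 3. Asymptotic properties

The main result is that the Gaussian blurring can be inverted with very little loss.

**Theorem 3.1.** *Assume (A1)–(A5). For $\Pi$-almost every $\zeta$ satisfying (A6), there are $C$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $L=\log(1/\delta)$. If two elements of $\Theta\times\mathcal G$ satisfy $\|F_{\theta_1,g_1}-F_{\theta_2,g_2}\|_\infty\le\delta$, then*
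$$|\theta_1-\theta_2|+\sup_{I(3L)}|g_1-g_2|\le\delta\exp\{CL^{\kappa/3}(\log L)^3\}.$$

**Theorem 3.2.** *For the same functions $\zeta$, all large $n$ and all $(\theta,g)\in\Theta\times\mathcal G$, with probability at least $1-1/n$,*
$$|\widehat\theta-\theta|+\sup_{I(\log n)}|\widehat g-g|\le n^{-1/2}\exp\{C(\log n)^{\kappa/3}(\log\log n)^3\}.$$

The constants may depend on $\zeta$, but not on $(\theta,g)$. Note that $\theta$ includes the measurement error variance, whose estimation was left aside in [19, Remark 5.1].

**Remark 3.1.** Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be classes satisfying the assumptions. Use (2.2) with the first class for which the infimum is at most $n^{-1/2}\log n$. If $g\in\mathcal G_k$, then with high probability $\widehat g\in\mathcal G_k$, and Theorem 3.1 gives the rate for $\mathcal G_k$. So $k$ need not be known.

For one natural class we can determine the minimax rate. Let $\mathcal A$ be the set of densities supported on $[0,1]$ that are at least $1/2$ there, and whose restriction to $[0,1]$ extends analytically to the disc $|z|<2$ with modulus at most 2. It satisfies (A4) with $\kappa=2$ and (A5) with $I=(0,1)$. Put
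$$R_n=\inf_{T_n}\ \sup_{\Theta\times\mathcal A}\mathbb E_{\theta,g}|T_n-\beta|,$$
where the infimum runs over all estimators.

**Theorem 3.3.** *Assume (A1)–(A3), with $a_\beta\equiv0$ and $b_\beta\equiv1$, and let $\mathcal G=\mathcal A$. For $\Pi$-almost every $\zeta$ satisfying (A6) and all large $n$,*
$$n^{-1/2}\exp\Big\{\frac{\sqrt{\log n}}{(\log\log n)^4}\Big\}\le R_n\le n^{-1/2}\exp\big\{\sqrt{\log n}\,(\log\log n)^4\big\}.$$
*The estimator (2.2) attains the upper bound, which also holds for $\mathbb E|\widehat\theta-\theta|+\mathbb E\sup_{[0,1]}|\widehat g-g|$.*

The lower bound remains valid when both variances are known. It gives a negative answer, in the minimax sense, to the question raised in [2].

## 4. Applications

### 4.1. Typical functions

**Example (Sobolev spaces).** Let $\zeta^0$ be any element of the Sobolev space $W_2^k(\mathbb R)$, where $k\ge1$ is an integer. Take $\psi$ smooth and $\epsilon>0$, and let $\Pi$ be the law of
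$$\zeta^0(t)+\epsilon\sum_{j\ge0}\sum_{i\in\mathbb Z}(2^j+|i|)^{-k-2}U_{ji}\,\psi(2^jt-i),$$
where the $U_{ji}$ are independent and uniform on $[-1,1]$. The series converges absolutely in $W_2^k$, and (A2) and (A3) hold. Since $\zeta^0$ is arbitrary, "almost every" can be read in the sense of prevalence [13].

**Example (Gaussian processes).** Two-sided Brownian motion satisfies (A2). It satisfies (A3) by Lévy's construction, with $\psi$ the tent function.

Now take a stationary Gaussian process whose spectral density lies between $c(1+|\omega|)^{-2k}$ and $C(1+|\omega|)^{-1-c}$ for some integer $k$, such as a Matérn process. Kolmogorov's criterion gives (A2). For smooth $\psi$,
$$\Big\|\sum_iv_i\psi(2^j\cdot-i)\Big\|_{W_2^k}^2\le C2^{2jk}\sum_iv_i^2 .$$
By duality, the covariance of the process dominates that of $\sum_i\eta_{ji}\psi(2^j\cdot-i)$ when the $\eta_{ji}$ are independent $N(0,c2^{-2jk})$ variables. Taking $\zeta_j$ Gaussian with the difference of the two covariances gives (A3).

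### 4.2. Regression families

**Example (Known offset).** If $f_\beta=\mu_\beta+\zeta$, then (A6) is the usual identifiability condition for $\mu_\beta$ and does not involve $\zeta$.

**Example (Template).** Let $f_\beta(x)=\beta_1+\beta_2\zeta(\beta_3+\beta_4x)$ with $\beta_2\neq0$ and $\beta_4>0$. Then (A6) holds almost surely.

Indeed, by Remark 2.1, $\zeta$ is constant on no interval. So (A6) can fail only if $\zeta=v_1+v_2\,\zeta\circ A$ on some cell $J$, where $A$ is affine and $A(J)\cap J=\emptyset$. Use (A3) at a finer level, and condition on $\zeta_j$ and on the coefficients outside $J$. The values of $\zeta$ at $K>4/\alpha$ midpoints in $J$ then have a density in $\mathbb R^K$. The possible right-hand sides form a locally $\alpha$-Hölder image of a subset of $\mathbb R^4$, which is a null set.

### 4.3. Design classes

In both examples we also impose $g\ge c$ on $I_0$.

**Example (Fourier decay).** Let $\mathcal G$ consist of densities with $|g^\star(t)|\le A\exp\{-\rho|t|^r\}$, where $2/3<r\le2$. Then (A5) holds with $I=\mathbb R$.

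To check (A4), truncate the inversion integral at frequency $C\lambda^{1/r}$ and expand $e^{-itx}$ around the center of $W$. On $W$, each $g$ is then within $e^{-2\lambda}$ of a polynomial of degree $O(\lambda^{1/2+1/r})$. Thus $\kappa=3/2+1/r<3$. Theorem 3.2 gives the rate
$$n^{-1/2}\exp\{(\log n)^{1/2+1/(3r)+o(1)}\}.$$
With $r=1$ and Remark 3.1, one estimator handles every location mixture of a normal, logistic, Cauchy or Student density.

**Example (Unknown jumps).** Let $\mathcal G$ consist of densities with at most $k$ unknown breakpoints, none of them in $I$. Suppose that each piece extends analytically, with modulus at most $k$, to the complex $1/k$-neighborhood of its interval. Discretize the breakpoints, and use polynomials of degree $O(\lambda)$ on $O(\sqrt\lambda)$ short subintervals. This gives $\kappa=5/2$. Uniform, exponential, Pareto and truncated normal densities belong to such classes.

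## 5. Necessity of the assumptions

The threshold in (A4) cannot be raised for the estimation of $g$.

**Theorem 5.1.** *Let $\theta$ be known, and let the regression function be any measurable $f$ with $|f(x)|\le C(1+|x|)$. Suppose that $\sup_{\mathcal G}\int e^{cx^2}g(x)\,dx<\infty$. If some estimator of $g$ has maximal $L_1$-risk $O(n^{-\epsilon})$ over $\mathcal G$, with $\epsilon>0$, then $\mathcal G$ is covered by $\exp\{C\lambda^3\}$ balls of radius $e^{-\lambda}$ in $L_1(\mathbb R)$, for all $\lambda\ge1$.*

**Remark 5.1.** For such $f$, no polynomial rate for $g$ exists in the Fourier class with $r<2/3$ and $A$ large. The class contains the densities
$$\phi(x)\Big[1+\sum_{1\le k\le\lambda^{1/2+1/r}}v_k\sin(kx/\sqrt\lambda)\Big],\qquad |v_k|\le e^{-C\lambda},$$
which are all bounded by $2\phi$. Letting the $v_k$ run over a grid of mesh $e^{-(C+1)\lambda}$ produces $\exp\{c\lambda^{3/2+1/r}\}$ densities at mutual $L_1$-distance at least $e^{-C'\lambda}$. Since $3/2+1/r>3$, Theorem 5.1 applies.

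Nor can the exceptional set of functions be removed. It contains very smooth ones.

**Theorem 5.2.** *Let $\tau=\sigma=1$ and $\mathcal G=\mathcal A$.*

(a) *If the regression function is known and entire, the minimax $L_1$-risk for $g$ is $n^{-o(1)}$.*

(b) *There is an entire function*
$$f(x)=\sum_{k\ge2}\exp\{-D_k\sqrt{\log D_k}\}\,x^{D_k}$$
*such that, in the model $f_\beta=\beta+f$ with $|\beta|\le1$, we have $\limsup_n n^\epsilon R_n=\infty$ for every $\epsilon>0$.*

Only the values of $f$ on $[0,1]$ matter here. By Theorem 3.3, almost every perturbation of these values by the random series of Section 4.1, however small, changes the rate in (b) to $n^{-1/2+o(1)}$.

## 6. Proofs

We first bound the probability that one fixed pair of hypotheses is hard to distinguish. A net makes this bound uniform, and Theorems 3.1 and 3.2 follow. We then prove Theorem 3.3 and the results of Section 5.

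All lower bounds use Le Cam's two-point inequality. If two parameter values are at distance $h$, and the corresponding laws of the sample are within $1/2$ in total variation, then every estimator has risk at least $h/4$ at one of them.

### 6.1. A fixed pair of hypotheses

Let $\lambda$ be a large integer and put
$$d=\lceil\lambda^{\kappa/3}\rceil,\qquad M=(d+1)(d+2)/2,\qquad \ell=d(\log\lambda)^3 .$$
Thus $\ell=o(\lambda)$, and $M$ is the dimension of the space of polynomials of degree at most $d$ in $w=(x,y)$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

For an integer $q\ge1$, let $E=E(\lambda,q)$ be the convex set of functions whose norm in (A2), with $T=\lambda^3$, is at most $\lambda^q$. Almost every $\zeta$ lies in $E(\lambda,q)$ for some $q$ and all large $\lambda$. Constants in Sections 6.1 and 6.2 may depend on $q$.

Given $(\theta_1,g_1)$ and $(\theta_2,g_2)$, write $a_i,b_i,c_i$ for the coefficients in (2.1). We parametrize both graphs by the argument $t$ of $\zeta$:
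$$\chi_i(t)=\frac{t-a_i}{b_i},\qquad \gamma_i(t)=\big(\chi_i(t),f_{\beta_i}(\chi_i(t))\big),\qquad h_i(t)=\frac{g_i(\chi_i(t))}{b_i}.$$
Define five functions of $t$, indexed by multi-indices $\nu$:
$$\begin{aligned}D_{00}&=c_2h_2-c_1h_1,\\ (D_{10},D_{01})&=c_2h_2\,(\gamma_2-\gamma_1),\\ (D_{20},D_{02})&=\tfrac12c_2h_2\,(\tau_2^2-\tau_1^2,\ \sigma_2^2-\sigma_1^2).\end{aligned}$$
We shall use the condition
$$\lambda^q|D_\nu(t)|\ge e^{-\lambda}+\max_{\nu'}|D_{\nu'}(t)|\qquad\text{for all }t\in J.\tag{6.1}$$

For an integer $z$ with $|z|\le2\lambda^2$, put
$$\mathcal R_z=[z-B\sqrt\lambda,\,z+B\sqrt\lambda]\times[-\lambda^B,\lambda^B].$$
The constant $B$ is chosen so large that two things hold for all $\theta$ and all large $\lambda$. First, $|f_\beta(x)|\le\lambda^B/2$ when $\zeta\in E$ and $|x-z|\le2$. Second, $|(\varepsilon,\xi)|\ge B\sqrt\lambda/2$ has probability at most $e^{-6\lambda}$. Let $\rho_z$ be the supremum of $|P_{\theta_1,g_1}(S)-P_{\theta_2,g_2}(S)|$ over rectangles $S\subset\mathcal R_z$.

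**Lemma 6.1.** *There is $C_0=C_0(q)$ such that the following holds for large $\lambda$. Fix two hypotheses with $|\theta_1-\theta_2|\le2e^{-\lambda}$, an index $\nu$, an integer $z$ as above, and a cell $J$ of length between $\lambda^{-q}$ and 1. Suppose that $\chi_1(J)$ and $\chi_2(J)$ lie in $I\cap[z-2,z+2]$. Then*
$$\Pi\big(\zeta\in E,\ (6.1)\text{ holds},\ \rho_z\le e^{-\lambda-C_0\ell}\big)\le2e^{-M\ell}.$$

**Proof.** *Step 1: interpolation on the graph.* Choose $i$ with $\lambda^{q+6}\le2^i<2\lambda^{q+6}$. Let $\mathcal T$ be the set of midpoints of the cells of level $i$ in $J$, so that $|\mathcal T|\ge\lambda^6$. The points $\gamma_1(t)$, $t\in\mathcal T$, have deterministic abscissae at mutual distance at least $\lambda^{-C}$. Given $\zeta_i$ in (A3), their ordinates are independent with densities at most $\lambda^C$. On $E$ they lie in $[-R,R]^2$ with $R=\lambda^C$.

A polynomial of degree at most $d$ with $\|P\|=1$ is bounded by $(3R)^d$ on the complex bidisc of radius $3R$. It reaches modulus $1/M$ on the unit bidisc. So Lemma A.1 applies with $u=Cd\log\lambda$. The probability that $\zeta\in E$ and $|P|\le e^{-C\ell}$ at all these points is at most $e^{-\lambda^6/2}$.

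The unit sphere has a net of radius $\frac12R^{-d}e^{-C\ell}$ with at most $e^{CM\ell}\le e^{\lambda^4}$ elements. Hence, outside a subset of $E$ of probability at most $e^{-\lambda^5}\le e^{-M\ell}$,
$$\|P\|\le e^{C\ell}\max_{t\in\mathcal T}|P(\gamma_1(t))|\qquad\text{whenever }\deg P\le d.\tag{6.2}$$

Suppose that (6.2) holds and the points lie in $[-R,R]^2$. Choose $t_1,\dots,t_M\in\mathcal T$ so that the points $w_l=\gamma_1(t_l)$ maximize the absolute value of the Vandermonde determinant. This determinant is nonzero by (6.2). By maximality, the associated Lagrange polynomials $\Lambda_k$ are bounded by 1 on $\gamma_1(\mathcal T)$, so $\|\Lambda_k\|\le e^{C\ell}$. Set
$$Q_k(w)=\big[1-(1-\Lambda_k(w)^3)^3\big]\frac{(w-w_k)^\nu}{\nu!}.$$
Then $\deg Q_k\le9d+2$, $\|Q_k\|\le e^{C\ell}$, and
$$\partial^{\nu'}Q_k(w_l)=\delta_{kl}\delta_{\nu\nu'}\qquad\text{for }|\nu'|\le2.\tag{6.3}$$
This construction uses only the values of $\zeta$ on $\mathcal T$.

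*Step 2: observable quantities.* Let $P_k(x,y)=\int_0^yQ_k(x,v)\,dv$ and
$$\pi_k=\exp\{-\tfrac12(\tau_1^2\partial_x^2+\sigma_1^2\partial_y^2)\}P_k .$$
This is a polynomial with $\|\pi_k\|\le e^{C\ell}$. Put
$$V_k=\int_{\mathcal R_z}\pi_k\,d(P_{\theta_2,g_2}-P_{\theta_1,g_1}).$$
Integration by parts in each variable gives
$$|V_k|\le e^{C\ell}\rho_z.\tag{6.4}$$
Let $H_{ik}(w)$ be the expectation of $(\pi_k1_{\mathcal R_z})(w+(\varepsilon,\xi))$ when the variances are those of $\theta_i$. Then
$$V_k=\int\big[H_{2k}(\gamma_2(t))h_2(t)-H_{1k}(\gamma_1(t))h_1(t)\big]\,dt .$$

Suppose that $\zeta\in E$ and $t\in J$. The points $\gamma_i(t)$ are at distance at least $B\sqrt\lambda/2$ from the complement of $\mathcal R_z$. By the Cauchy–Schwarz inequality, removing the indicator changes $\partial_yH_{ik}(\gamma_i(t))$ by at most $e^{-2\lambda}$. Without the indicator, $\partial_yH_{1k}$ becomes $Q_k$, and $\partial_yH_{2k}$ becomes
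$$\exp\{\tfrac12[(\tau_2^2-\tau_1^2)\partial_x^2+(\sigma_2^2-\sigma_1^2)\partial_y^2]\}Q_k .$$
On $J$ we have $|\gamma_2-\gamma_1|\le\lambda^Ce^{-\lambda}$, and $h_1,h_2$ are bounded. A Taylor expansion therefore yields
$$c_2h_2\,\partial_yH_{2k}(\gamma_2)-c_1h_1\,\partial_yH_{1k}(\gamma_1)=\sum_{\nu'}D_{\nu'}\,\partial^{\nu'}Q_k(\gamma_1)+O(e^{C\ell-2\lambda}).\tag{6.5}$$

*Step 3: perturbation at a finer level.* Now use (A3) at the level $j=\lceil C_1\ell\rceil>i$, with $C_1$ chosen below. All bumps of level $j$ vanish on $\mathcal T$. Hence $\zeta_j$ determines whether (6.2) holds, and it determines the points $t_l$ and the polynomials $\pi_k$.

Let $\eta=(\eta_1,\dots,\eta_M)$ be the coefficients of the bumps $\psi_l(t)=\psi(2^j(t-t_l))$, which are supported in $J$. Condition on $\zeta_j$ and on all the other coefficients of level $j$. The $\eta_l$ remain independent, with densities at most $e^{C\ell}$. Moreover, $\partial V_k/\partial\eta_l$ is the integral of $\psi_l$ times the left side of (6.5).

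Let $S$ be the set of $\eta$ for which the event in the lemma occurs. Take two points of $S$, and let $D^0_{\nu'}$ denote the functions $D_{\nu'}$ at the first one. Along the segment joining them, $\zeta$ stays in $E$ by convexity, and $\zeta(t_l)$ does not change. On the support of $\psi_l$ we thus have
$$|\gamma_1(t)-w_l|\le\lambda^C2^{-j\alpha},\qquad |D_{\nu'}(t)-D^0_{\nu'}(t)|\le\lambda^Ce^{-\lambda}2^{-j\alpha}.$$
By (6.1) and (6.3), the right side of (6.5) equals
$$\delta_{kl}D_\nu^0(t)+O\big(|D_\nu^0(t)|\,e^{C\ell}(2^{-j\alpha}+e^{-\lambda})\big)$$
on that support, with constants independent of $C_1$. Choose $C_1$ so that the error is at most $|D^0_\nu(t)|/(2M)$.

The function $D_\nu^0$ is continuous and does not vanish on $J$, so it has constant sign. With $m_l=\int\psi_lD^0_\nu$, we obtain
$$\sum_k\Big|\frac{\partial V_k}{\partial\eta_l}-m_l\delta_{kl}\Big|\le\frac{|m_l|}2,\qquad |m_l|\ge e^{-\lambda-C\ell}.$$
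By Lemma A.2 and (6.4), the conditional probability of $S$ is at most $e^{(C-C_0)\ell M}$, where $C$ does not depend on $C_0$. Taking $C_0=C+1$ completes the proof. ∎

### 6.2. All pairs at once

**Proposition 6.1.** *For $\Pi$-almost every $\zeta$ and every $q$, there are $C$ and $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $|\theta_1-\theta_2|\le e^{-\lambda}$. Suppose that (6.1) holds for some $\nu$ on an interval $J$ of length $\lambda^{-q}$ with $\chi_1(J)\subset I(\lambda^2)$. Then*
$$\|F_{\theta_1,g_1}-F_{\theta_2,g_2}\|_\infty\ge e^{-\lambda-C\ell}.$$

**Proof.** Increasing $q$ strengthens the statement, so we may suppose that $\zeta\in E(\lambda,q)$ for all large $\lambda$. We use Lemma 6.1 with $q+1$ in place of $q$.

For each $z$, let $W=[z-2B\sqrt\lambda,z+2B\sqrt\lambda]$. Choose a deterministic net in $\Theta\times\mathcal G$ of radius $e^{-B'\lambda}$ for the distance $|\theta-\theta'|+\|g-g'\|_{L_1(W)}$, where $B'$ is a large constant. By (A4), it can be taken with at most $\exp\{C\lambda^\kappa\}$ elements.

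There are at most $\lambda^C$ choices of $z$, $\nu$ and a cell $J$, while $M\ell\ge\frac12\lambda^\kappa(\log\lambda)^3$. By the Borel–Cantelli lemma, almost surely and for all large $\lambda$, the event of Lemma 6.1 occurs for no admissible pair of net points.

Now take a pair as in the proposition, whose distribution functions are within $e^{-\lambda-(C_0+1)\ell}$ of each other. Choose $z$ within distance 1 of $\chi_1(J)$. Shrink $J$ to a cell of length at least $\lambda^{-q-1}$, and replace both hypotheses by nearest net points. The images $\chi_i(J)$ remain in $I\cap[z-2,z+2]$.

Values of $X$ outside $W$ contribute at most $e^{-6\lambda}$ to the probability of $\mathcal R_z$. On $W$, the replacement changes each regression function by at most $\lambda^Ce^{-\alpha B'\lambda}$. The densities are uniformly Lipschitz on $I$, so they change by at most $Ce^{-B'\lambda/2}$ uniformly on $I\cap W$. For $B'$ large, both $\rho_z$ and the functions $D_{\nu'}$ on $J$ therefore change by at most $e^{-2\lambda}$.

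The net pair then satisfies (6.1) with $q+1$, and
$$\rho_z\le4e^{-\lambda-(C_0+1)\ell}+e^{-2\lambda}\le e^{-\lambda-C_0\ell}.$$
This is the excluded event. ∎

### 6.3. Proof of Theorems 3.1 and 3.2

Fix $\zeta$ satisfying (A2), (A6), Remark 2.1 and Proposition 6.1. Write $\Delta=\|F_{\theta_1,g_1}-F_{\theta_2,g_2}\|_\infty$.

*Step 1: $|\theta_1-\theta_2|$ tends to zero with $\Delta$, uniformly.* Take a sequence of pairs with $\Delta\to0$. Along a subsequence, the parameters converge to limits $\theta_1,\theta_2$, and the design laws converge vaguely to finite measures $G_1,G_2$. Both measures dominate a positive multiple of Lebesgue measure on $I_0$. Probabilities of bounded rectangles converge, so the two limiting mixtures coincide.

Suppose that $\tau_1\ge\tau_2$. Take the Fourier transform in $y$ and cancel the common Gaussian factor in $x$. For all real $v$,
$$(e^{ivf_{\beta_1}}G_1)*N(0,\tau_1^2-\tau_2^2)=e^{(\sigma_1^2-\sigma_2^2)v^2/2}\,e^{ivf_{\beta_2}}G_2 .$$
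If $\tau_1>\tau_2$, the left side has a real analytic density, which is positive for $v=0$. Taking the ratio of the cases $v=1$ and $v=0$ shows that $f_{\beta_2}$ is analytic. This contradicts Remark 2.1.

Hence $\tau_1=\tau_2$. The case $v=0$ gives $G_1=G_2$, and comparing moduli gives $\sigma_1=\sigma_2$. Then $f_{\beta_1}=f_{\beta_2}$ on $I_0$, and (A6) gives $\beta_1=\beta_2$.

*Step 2: gaining one scale.* We claim that, for some $C$ and all large $\lambda$, the inequalities
$$|\theta_1-\theta_2|\le e^{-\lambda},\qquad\Delta<e^{-\lambda-C\ell}\tag{6.6}$$
imply
$$|D_{00}(t)|<e^{-\lambda}\ \text{ whenever }\chi_1(t)\in I(4\lambda),\qquad |\theta_1-\theta_2|\le e^{-\lambda-1}.\tag{6.7}$$

Suppose that the first conclusion fails at $t_0$. On an interval of length $\lambda^{-2}$ around $t_0$, both $\chi_1$ and $\chi_2$ take values in $I(\lambda^2)$. So $D_{00}$ satisfies bounds of the form (A5) there. By Lemma A.3, $|D_{00}|\ge e^{-\lambda}/4$ on a subinterval of length $\lambda^{-C}$. The other four functions are at most $\lambda^Ce^{-\lambda}$ there. Thus (6.1) holds with $\nu=(0,0)$ and a fixed $q$, and Proposition 6.1 contradicts (6.6).

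Suppose next that $|\theta_1-\theta_2|>e^{-\lambda-1}$. Consider the vector $(\gamma_\beta(t),\tau^2,\sigma^2)$, where $\gamma_\beta$ is the parametrized graph. Differentiate it in $\theta$, at fixed $t$, along a unit vector. We check that this derivative cannot vanish for all $t\in a_\beta+b_\beta I_0$.

If it did, the last two coordinates would force the direction to be of the form $(e,0,0)$. The first coordinate is $-(\partial_ea_\beta+x\,\partial_eb_\beta)/b_\beta$ with $x\in I_0$, so $\partial_ea_\beta=\partial_eb_\beta=0$. The second coordinate would then be the function in (A6), which is not identically zero.

By compactness and uniform continuity, some coordinate of the derivative is bounded away from zero on a subinterval of fixed length. Also $h_2\ge c$ on that subinterval, by (A5). Hence $|D_\nu|\ge ce^{-\lambda}$ there for some $\nu\ne(0,0)$. All five functions are $O(e^{-\lambda})$ there, by the first conclusion. Again (6.1) holds, and Proposition 6.1 contradicts (6.6). This proves the claim.

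*Step 3: conclusion.* Let $\lambda^*$ be the largest integer $\lambda$ with $e^{-\lambda-C\ell}>\delta$. Then $\lambda^*\sim L$ and
$$e^{-\lambda^*}\le\delta\exp\{CL^{\kappa/3}(\log L)^3\}.$$
For small $\delta$, Step 1 gives (6.6) at a fixed large value of $\lambda$. By induction, (6.7) holds at $\lambda^*$.

If $x=\chi_1(t)\in I(4\lambda^*)$, then $|\chi_2(t)-x|\le C\lambda^*e^{-\lambda^*}$. The definition of $D_{00}$ and (A5) now give $|g_1(x)-g_2(x)|\le C\lambda^*e^{-\lambda^*}$. Since $3L\le4\lambda^*$, Theorem 3.1 follows.

By (2.2),
$$\|F_{\widehat\theta,\widehat g}-F_{\theta,g}\|_\infty\le2\|F_n-F_{\theta,g}\|_\infty+1/n .$$
Kiefer's inequality [14] states that $\mathbb P(\sqrt n\|F_n-F\|_\infty>x)\le Ce^{-x^2}$ for every bivariate distribution function $F$. Theorem 3.2 follows by taking $\delta=n^{-1/2}\log n$. ∎

### 6.4. Proof of Theorem 3.3

**Upper bound.** We repeat Sections 6.1–6.3 with $d=\lceil(\lambda\log\lambda)^{1/2}\rceil$ and a smaller net. Lemma 6.1 is unchanged. Since $\chi_i(t)=t$, no margin is needed at the endpoints, and we replace $I$ and all the sets $I(\cdot)$ by $[0,1]$. Supremum norms below are taken on $[0,1]$.

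In Proposition 6.1, add the hypothesis $\|g_1-g_2\|_\infty\le\lambda e^{-\lambda}$. Choose a net among the pairs that satisfy it and have $|\theta_1-\theta_2|\le e^{-\lambda}$, with the following accuracies:

- $e^{-B'\lambda}$ for $\theta_1$ and $\theta_2$;
- $e^{-2C_0\ell}$ for $g_2$;
- $e^{-\lambda-2C_0\ell}$ for $g_2-g_1$.

Both functions lie within $e^{-3\lambda}$ of polynomials of degree $O(\lambda)$. For each of them, the ratio of size to accuracy is at most $e^{C\ell}$. So the net has at most $e^{C\lambda\ell}$ elements, whereas $M\ell\ge\frac12\lambda\ell\log\lambda$.

By linearity in the density,
$$P_{\theta_2,g_2}-P_{\theta_1,g_1}=(P_{\theta_2,g_2}-P_{\theta_1,g_2})+P_{\theta_1,g_2-g_1},\qquad D_{00}=(c_2-c_1)g_2+c_1(g_2-g_1).$$
Also, $\|P_{\theta_2,u}-P_{\theta_1,u}\|_1\le\lambda^C|\theta_2-\theta_1|\,\|u\|_1$ for $\zeta\in E$ and $u$ supported on $[0,1]$. Passing to the net therefore changes $\rho_z$ and each $D_\nu$ by at most $\lambda^Ce^{-\lambda-2C_0\ell}$. This suffices for the proof of Proposition 6.1.

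The added hypothesis is carried through the induction. It holds at the initial scale, because Step 1 of Section 6.3 gives $G_1=G_2$ and $\mathcal A$ is compact in the supremum norm. At each later scale, (6.7) gives
$$\|g_1-g_2\|_\infty\le Ce^{-\lambda}\le(\lambda+1)e^{-\lambda-1}.$$
The resulting bound is $\delta\exp\{CL^{1/2}(\log L)^{7/2}\}$. The loss is bounded, so the event of probability $1/n$ contributes $O(1/n)$ to the risk.

**Lower bound.** Fix $\theta^0$ with $\beta^0$ interior, a unit vector $e\in\mathbb R^m$, and $g^0=1$ on $[0,1]$. Put $f=f_{\beta^0}$. By a countable union, we may work on the convex set $E'$ where the norm in (A2), with $T=1$, is bounded by a given constant. On $E'$, the graph of $f$ over $[0,1]$ lies in a fixed square $[-R,R]^2$.

Let $p_0$ be the density of $P_{\theta^0,g^0}$. For $\varphi$ in the unit ball of $L_2(p_0)$, put $H(w)=\mathbb E\varphi(w+(\varepsilon,\xi))$. Some point $w_0$ of the graph satisfies $\mathbb E\varphi^2(w_0+(\varepsilon,\xi))\le1$. By the Cauchy–Schwarz inequality, $H$ is entire and
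$$|H(w)|\le C\exp\{C|w|^2\}\qquad\text{on }\mathbb C^2.\tag{6.8}$$
Let $\mathcal H_\lambda$ be the deterministic class of entire functions that are real on $\mathbb R^2$, satisfy (6.8), and have $\sup_{[-R,R]^2}|\partial_yH|\ge e^{-\lambda}$.

For the rest of this proof, put $\ell=\lambda(\log\lambda)^2$, and let $M$ be the power of 2 in $[\ell^2\log\lambda,\,2\ell^2\log\lambda)$.

*Claim. There is $C_0$ such that, almost surely on $E'$ and for all large $\lambda$, each $H\in\mathcal H_\lambda$ admits a 1-periodic trigonometric polynomial $u$ of degree at most $4M$ with*
$$|u|\le1,\qquad\Big|\int_0^1H(x,f(x))u(x)\,dx\Big|\ge e^{-C_0\ell}.$$

First fix $H$. Apply Lemma A.1 to $\partial_yH$, using the midpoints of level $i$, where $\lambda^{10}\le2^i<2\lambda^{10}$. Outside a subset of $E'$ of probability at most $Me^{-\lambda^6/2}$, each interval $[(l-1)/M,(l-1/2)/M]$, $1\le l\le M$, contains a midpoint $x_l$ with
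$$|\partial_yH(x_l,f(x_l))|\ge e^{-C\ell}.$$
Put
$$u_k(x)=\Big(\frac{\sin4M\pi(x-x_k)}{4M\sin\pi(x-x_k)}\Big)^2,\qquad V_k=\int_0^1H(x,f(x))u_k(x)\,dx .$$
The points $x_l$ are $1/(2M)$-separated modulo 1. Hence $u_l(x_l)=1$ and $\sum_{k\ne l}u_k(x_l)\le\pi^2/48<1/4$.

As in Step 3 of Lemma 6.1, vary only the coefficients $\eta_l$ of the bumps $\psi_l$ of level $j=\lceil C_1\ell\rceil$ that start at the points $x_l$. With $m_l=c_{\beta^0}\,\partial_yH(x_l,f(x_l))\int\psi_l$, we have on $E'$
$$\partial V_k/\partial\eta_l=m_l\big[u_k(x_l)+O(e^{C\ell}2^{-j\alpha})\big].$$
For $C_1$ large, Lemma A.2 applies. For $C_0$ large, it bounds by $e^{-M\ell}$ the conditional probability that $\zeta\in E'$ and $\max_k|V_k|\le2e^{-C_0\ell}$.

By (6.8), Taylor polynomials of degree $O(\ell)$ approximate $\mathcal H_\lambda$ within $\frac14e^{-C_0\ell}$ on the square. So $\mathcal H_\lambda$ has a net of radius $e^{-C_0\ell}$ with at most $e^{C\ell^3}$ elements. Since $M\ell\ge\ell^3\log\lambda$, the Borel–Cantelli lemma proves the claim.

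Let $S$ be the score for $\beta$ in the direction $e$, and put $Au=\mathbb E[u(X)\mid Z,Y]$. In $L_2(p_0)$,
$$\langle S,\varphi\rangle=\int_0^1\partial_yH(x,f(x))\,\partial_ef_{\beta^0}(x)\,dx,\qquad\langle Au,\varphi\rangle=\int_0^1H(x,f(x))u(x)\,dx .$$
Let $U$ be the convex set of trigonometric polynomials of degree at most $4M$ that are bounded by $\|S\|e^{C_0\ell}$. If $H\in\mathcal H_\lambda$, the claim gives $\sup_U\langle Au,\varphi\rangle\ge\|S\|$. Otherwise, $|\langle S,\varphi\rangle|\le Ce^{-\lambda}$. Therefore
$$\operatorname{dist}(S,AU)=\sup_{\|\varphi\|\le1}\Big\{\langle S,\varphi\rangle-\sup_{u\in U}\langle Au,\varphi\rangle\Big\}\le Ce^{-\lambda}.$$
Take $u$ attaining this distance. Since $\int u=\langle Au-S,1\rangle=O(e^{-\lambda})$, we may subtract its mean and keep the bound.

Now choose
$$\lambda=\lfloor\sqrt{\log n}\,(\log\log n)^{-3}\rfloor,\qquad h=c\,n^{-1/2}e^{\lambda},$$
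and consider the alternative $\beta=\beta^0+he$, $g=1-hu$, with the same variances. We have $M=o(\log n)$. On the disc $|z|<2$,
$$|hu(z)|\le h\|u\|_\infty e^{16\pi M}=o(1),$$
so $g\in\mathcal A$.

Near $\beta^0$, the first two $\beta$-derivatives of the Gaussian kernel, divided by $p_0(w)$, are bounded by $Ce^{C|w|}$. This bound belongs to $L_2(p_0)$. Hence the density $p$ of the alternative satisfies
$$\|p/p_0-1\|\le h\|S-Au\|+Ch^2(1+\|u\|_\infty)\le\frac1{2\sqrt n}$$
when $c$ is small and $n$ is large. The laws of the two samples are then within $1/2$ in total variation, and $R_n\ge h/4$. ∎

### 6.5. Proof of Theorem 5.1

Let $p_g$ be the density of $(Z,Y)$. By Le Cam's inequality, $\|g-g'\|_1\ge Cn^{-\epsilon}$ implies $\|p_g-p_{g'}\|_1\ge1/n$.

Outside a disc of radius $C\sqrt{\log n}$, each $p_g$ has mass at most $n^{-2}$. It is also entire, with $|p_g(w)|\le Ce^{C|w|^2}$. By Cauchy's estimates, it lies within $n^{-2}$ on that disc of a polynomial of degree $O(\log n)$.

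These polynomials form a space of dimension $O(\log^2n)$. So a $1/n$-separated family of densities $p_g$ has at most $\exp\{C\log^3n\}$ members. The same bound holds for a $Cn^{-\epsilon}$-separated subset of $\mathcal G$. Taking $\log n$ to be a suitable multiple of $\lambda$ gives the result. ∎

### 6.6. Proof of Theorem 5.2

(a) The map $x\mapsto\phi(z-x)\phi(y-f(x))$ is entire with values in $L_1(dz\,dy)$. For every $B$ and all large $D$, its Taylor polynomial of degree $D-1$ approximates it within $e^{-BD}$ on $[0,1]$.

Let $L_D$ be the Legendre polynomial on $[0,1]$, normalized by $L_D(1)=1$. For an absolute constant $C$, the density $1+e^{-CD}L_D$ belongs to $\mathcal A$. Its $L_1$-distance from the uniform density is at least $e^{-CD}/(2D+1)$. By orthogonality, the two observation densities are within $e^{-BD}$ in $L_1$.

Taking $D=\lceil B^{-1}\log n\rceil$ shows that the risk is at least $n^{-C'/B}$ for large $n$, with $C'$ absolute. Since $B$ is arbitrary, (a) follows.

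(b) We choose the integers $D_k$ recursively. Let $q$ be the sum of the terms already chosen. Write $D=D_k$ and $\delta=\exp\{-D\sqrt{\log D}\}$. Constants may depend on $k$ and $q$, but not on $D$. Expand
$$\phi(z-x)\phi(y-q(x)-v)=\sum_{i,l\ge0}K_{il}(z,y)\,x^iv^l .$$
For complex $x$ and $|v|\le1$, the $L_1$-norm of the left side is at most $\exp\{C(1+|x|)^C\}$. Cauchy's estimates give $\|K_{il}\|_1\le Ce^{-ci\log(i+1)}$. Thus, for $x\in[0,1]$, $|v|\le2\delta$ and $D$ large, the terms with $i\ge D$ or $l\ge k$ have total norm at most $C\delta^k$.

The exponents $i+lD$, with $i<D$ and $l<k$, run exactly once through $0,\dots,kD-1$. So there is a unique polynomial $u$ of degree less than $kD$ such that
$$\int_0^1x^{i+lD}u(x)\,dx=\int_0^1x^i\big[(x^D+\delta)^l-x^{lD}\big]dx,\qquad i<D,\ l<k .$$
The right sides are $O(\delta)$. The inverse of the Hilbert matrix of order $N$ has entries bounded by $e^{CN}$. Hence $|u|\le\delta e^{CD}\le1/2$ on $|z|\le2$ for large $D$. The equation with $i=l=0$ gives $\int u=0$, so $1+u\in\mathcal A$.

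For the function $q+\delta x^D$, compare the hypotheses $(\beta,g)=(\delta^2,1)$ and $(0,1+u)$. They correspond to $v=\delta(x^D+\delta)$ and $v=\delta x^D$. All terms with $i<D$ and $l<k$ have equal integrals under the two hypotheses. The observation densities are therefore within $C\delta^k$ in $L_1$.

Choose the later $D_{k'}$ so large that the remaining terms of $f$ sum to at most $\delta^k$ on $[0,1]$. For the full function $f$, and $D$ large, the distance is then at most $\delta^{k-1}$.

With $n_k=\lfloor\delta^{1-k}\rfloor$, Le Cam's inequality gives
$$R_{n_k}\ge\delta^2/4\ge\tfrac1{16}\,n_k^{-2/(k-1)}.$$
The series defining $f$ has infinite radius of convergence, and letting $k\to\infty$ proves (b). ∎

## APPENDIX

**Lemma A.1.** *Fix $q\ge1$ and let $\lambda$ be large. Let $1\le R\le\lambda^q$ and $1\le u\le\lambda^2$. Let $H$ be entire on $\mathbb C^2$, with $|H|\le e^u$ on the bidisc of radius $3R$ and $|H(x_0,y_0)|\ge e^{-u}$ at a point of the bidisc of radius $R$. Let $x_1,\dots,x_K\in[-R,R]$ be at mutual distance at least $\lambda^{-q}$, with $K\ge\lambda^6$. Let $y_1,\dots,y_K$ be independent real variables with densities at most $\lambda^q$. Then, for some $C=C(q)$,*
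$$\mathbb P\big(|y_l|\le R\text{ and }|H(x_l,y_l)|\le e^{-Cu(\log\lambda)^2}\text{ for all }l\big)\le e^{-\lambda^6/2}.$$

**Proof.** We recall a classical estimate of Cartan type. Let $h$ be an entire function of one variable, with $|h|\le e^v$ on $|z|\le3R$ and $|h(z_0)|\ge e^{-v}$, where $|z_0|\le R$ and $v\ge1$.

Write $h=Bh_1$, where $B$ is the Blaschke product, for the disc of radius $3R$, formed with the zeros of $h$ in $|z|\le2R$. Then $|h_1|\le e^v$. Each factor of $B$ has modulus at most an absolute constant less than 1 at $z_0$, so there are at most $Cv$ factors. Harnack's inequality, applied to $v-\log|h_1|$, gives $|h_1|\ge e^{-Cv}$ on $|z|\le R$. Consequently, for $\epsilon\le1/2$,
$$|h(z)|\ge(\epsilon/R)^{Cv}$$
whenever $|z|\le R$ and $z$ is at distance at least $\epsilon$ from these zeros.

Apply this to $H(\cdot,y_0)$ with $\epsilon=\lambda^{-q}/2$. All but $Cu$ of the indices $l$ satisfy $|H(x_l,y_0)|\ge e^{-Cu\log\lambda}$.

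For each such $l$, apply it to $H(x_l,\cdot)$ with $v=Cu\log\lambda$ and $\epsilon=\lambda^{-q-3}$. The set of $y\in[-R,R]$ with $|H(x_l,y)|\le e^{-Cu(\log\lambda)^2}$ has measure at most $Cv\epsilon$. Its probability is thus at most $1/e$. There are at least $K/2$ such indices, and independence gives the result. ∎

**Lemma A.2.** *Let $\eta\in\mathbb R^M$ have independent coordinates with densities at most $K$. Let $V:\mathbb R^M\to\mathbb R^M$ be continuously differentiable, and let $S$ be a measurable set on which $\max_k|V_k|\le\epsilon$. Suppose that, for any two points of $S$, there are numbers $m_l$ with $|m_l|\ge m>0$ such that*
$$\sum_k|\partial V_k/\partial\eta_l-m_l\delta_{kl}|\le|m_l|/2,\qquad l=1,\dots,M,$$
*along the segment joining them. Then $\mathbb P(\eta\in S)\le(4MK\epsilon/m)^M$.*

**Proof.** Let $\eta,\eta'\in S$. Integrating along the segment gives
$$\frac m2\sum_l|\eta_l-\eta'_l|\le\sum_k|V_k(\eta)-V_k(\eta')|\le2M\epsilon .$$
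So $S$ lies in a cube of side $4M\epsilon/m$. ∎

**Lemma A.3.** *Let $u$ satisfy $|u^{(k)}|\le C_2^{k+1}(k!)^{C_2}$ for all $k$, on an interval of length at least $\lambda^{-2}$. Suppose that $|u(t_0)|\ge e^{-\lambda}$ at a point of this interval. For large $\lambda$, we have $|u|\ge e^{-\lambda}/4$ on a subinterval of length $\lambda^{-C_2-5}$.*

**Proof.** Take a subinterval of length $h=\lambda^{-C_2-2}$ containing $t_0$. On it, $u$ is within $e^{-2\lambda}$ of its Taylor polynomial $P$ of degree $\lambda-1$. Markov's inequality gives $\max|P'|\le2\lambda^2h^{-1}\max|P|$. Hence $|P|\ge\frac12\max|P|$ on an interval of length $h/(4\lambda^2)$. ∎
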